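# Actual causality in coherent fault trees: joint causes and exact complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault trees describe how component failures combine into a system failure, and Halpern–Pearl actual causality identifies the events responsible for a given incident. Caltais, Lopuhaä-Zwakenberg and Stoelinga recently gave a classification of these causes for AND- and OR-gates. We classify them for arbitrary monotone gates, under all three Halpern–Pearl definitions. For the updated definition this also corrects the earlier classification: causes can be arbitrarily large, recognising one is $\mathrm D^p$-complete, and recognising part of one is $\Sigma_2^p$-complete. Adding any one non-monotone gate type raises both problems by a level of the polynomial hierarchy. Finally, for voting gates we recognise updated causes in time exponential only in the number of shared events. The base of this exponential is optimal under the strong exponential time hypothesis.

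## 1 Introduction

A plant is cooled by two redundant pumps. Pump $i$ stops ($p_i$) if it breaks down ($b_i$) or if electricity is lost ($e$). Cooling is lost ($g$) if both pumps stop. The plant shuts down ($r$) if it loses cooling or electricity:
$$p_1=e\vee b_1,\qquad p_2=e\vee b_2,\qquad g=p_1\wedge p_2,\qquad r=e\vee g. \tag{1}$$
One day the electricity fails while both pumps are intact. Did the stopping of the pumps cause the shutdown?

The equations (1) form a *fault tree* (FT). The Halpern–Pearl framework [9] makes the question precise in three ways, through its *original* (AC-o), *updated* (AC-u) and *modified* (AC-m) definitions of an actual cause. Under AC-u, the two stopped pumps form a cause together, although neither is a cause alone. This is a fault tree version of an example of Halpern [8, Ex. 3.4].

**The existing classification.** Caltais, Lopuhaä-Zwakenberg and Stoelinga [5] study FTs with AND- and OR-gates. Their main theorems describe AC-o and AC-u through paths to the top event, and AC-m through the structure function. They leave efficient algorithms for AC-u open. Their theorem for AC-u states that all causes are singletons, and they deduce that recognising a cause is NP-complete. That theorem is correct for causes consisting of basic events, but (1) shows that it fails for intermediate events.

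**Contributions.** First, we classify actual causes in FTs with arbitrary monotone gates, including the voting gates used to model redundancy. One notion, the *critical path*, serves all three definitions. Their criteria differ in which failures may be left unexplained.

Second, we determine the complexity of AC-u for every finite extension of the AND/OR gate set. The result shows that the classification reaches as far as it can. With any non-monotone gate, even singleton causes have no efficiently checkable certificates, unless the polynomial hierarchy collapses.

Third, we give an algorithm for AC-u that does not enumerate paths, together with a matching conditional lower bound.

> In summary, we prove:
> 1. A classification of AC-o, AC-u and AC-m for all monotone gates and all sets of events (Thms. 1–3).
> 2. A complexity dichotomy for AC-u, covering singleton causes, general causes and parts of causes (Thm. 4).
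> 3. A realisation theorem: every antichain of nonempty sets occurs as a family of AC-u causes (Thm. 5).
> 4. An algorithm for AC-u with exponential factor $2^k$, where $k$ is at most the number of shared events, and the conditional optimality of the base 2 (Thms. 6 and 7).

All proofs are in the appendix.

## 2 Fault trees

**Definition 1.** An *FT* is a finite directed acyclic graph $(V,E)$ with a unique sink $r$, the *top event*. Its vertices are *events*, and its sources are *basic events* (BEs). Every other event $v$ is a *gate* and carries a Boolean function $f_v$ of its predecessors, the *inputs* $\mathit{Inp}(v)$. The successors of an event are its *outputs*.

**Classes of FTs.** An FT is *coherent* if every $f_v$ is monotone, that is, nondecreasing. It is a *voting FT* if each gate $v$ has a threshold $1\le\tau_v\le|\mathit{Inp}(v)|$ and equals 1 exactly when at least $\tau_v$ inputs do. The thresholds $1$ and $|\mathit{Inp}(v)|$ give OR and AND. An FT with only these two gate types, as in [5], is *standard*. Gates may have a single input.

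**Contexts.** A *context* $\vec u$ assigns a value $u_v\in\{0,1\}$ to each BE. For a set $S\subseteq V$ and a gate $v$, we write $f_v(S)$ for the value of $f_v$ when exactly the inputs in $S$ equal 1. For a BE we put $f_v(S)=u_v$.

## 3 Fault trees as causal models

Following [5], every event $v$ is an endogenous Boolean variable $X_v$. A BE takes its value from the context, and a gate computes $f_v$. An *intervention* replaces the equations of some events by constants.

For disjoint $A,B\subseteq V$, let $F(A,B)$ be the set of events with value 1 after setting $A$ to 1 and $B$ to 0. The events in $P=F(\varnothing,\varnothing)$ are *failed*, and the others are *operational*. We study causes of $X_r=1$, and assume throughout that $r\in P$.

## 4 Actual causality

We recall the definitions from [9, Def. 2.2.1]. Condition AC1 requires the variables in a cause to have their actual values. We may therefore identify a candidate cause with a set $C\subseteq V$.

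**Definition 2.** Consider a partition $V=Z\sqcup W$ with $C\subseteq Z$, a setting $x'$ of $C$ and a setting $w$ of $W$. Let $z^*$ denote actual values, and consider these conditions:

- $(a)$ $X_r=0$ under $[C\leftarrow x',\,W\leftarrow w]$.
- $(b^o)$ $X_r=1$ under $[Z'\leftarrow z^*,\,W\leftarrow w]$, whenever $C\subseteq Z'\subseteq Z$.
- $(b^u)$ $X_r=1$ under $[Z'\leftarrow z^*,\,W'\leftarrow w]$, whenever $C\subseteq Z'\subseteq Z$ and $W'\subseteq W$.

The set $C$ is a *weak cause* under AC-o if some choice satisfies $(a)$ and $(b^o)$. For AC-u we require $(a)$ and $(b^u)$. For AC-m we require $(a)$ with $w$ equal to the actual values. In each case, a *cause* is an inclusion-minimal weak cause, and its elements are *parts of a cause*.

The empty set is never a weak cause, so a singleton weak cause is a cause.

## 5 Actual causality in coherent fault trees

We regard a set $S\subseteq V$ as a hypothetical scenario in which exactly the events of $S$ occur.

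**Definition 3.** The set of *unexplained* events of $S$ is
$$\partial S=\{v\in S\mid f_v(S)=0\}.$$
A path $v_0,\dots,v_n=r$ with $n\ge0$ is *critical in $S$* if it lies in $S$ and
$$f_{v_i}(S)=1,\qquad f_{v_i}(S\setminus\{v_{i-1}\})=0\qquad(1\le i\le n).$$

In a voting FT, the last condition says that $v_i$ has exactly $\tau_{v_i}$ inputs in $S$.

### 5.1 AC-o in coherent FTs

**Theorem 1 (Classification of AC-o).** *In a coherent FT, $C$ is an AC-o cause if and only if $C=\{v\}$ and some path from $v$ to $r$ lies in $P$ and is critical in some $S\subseteq V$.*

The theorem places no restriction on $\partial S$.

*Example 1.* Take (1) with $e$ as the only failed BE. The path $p_1,g,r$ is critical in $S=\{p_1,p_2,g,r\}$. Hence $\{p_1\}$ is an AC-o cause, although $S$ does not explain why the second pump stops.

### 5.2 AC-u in coherent FTs

Under AC-u, every unexplained event must belong to the cause.

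**Definition 4.** A set $C\subseteq P$ is *effective* if there are a set $S$ with $\partial S\subseteq C$ and a path, critical in $S$, that starts in $C$.

A superset of an effective set within $P$ is again effective.

**Theorem 2 (Classification of AC-u).** *In a coherent FT, the AC-u causes are exactly the minimal effective sets. A cause with more than one element contains no BE.*

*Example 2.* In Example 1 we have $\partial S=\{p_1,p_2\}$, so this pair is effective. Any scenario in which $p_1,g,r$ is critical contains $p_2$ and omits $e$. It therefore leaves $p_2$ or $b_2$ unexplained. So $\{p_1\}$ is not effective, and by symmetry neither is $\{p_2\}$. Thus $\{p_1,p_2\}$ is a cause. The scenario $\{g,r\}$ shows that $\{g\}$ is also a cause.

### 5.3 AC-m in coherent FTs

**Theorem 3 (Classification of AC-m).** *In a coherent FT, the AC-m causes are the minimal sets $C$ with $r\notin F(\varnothing,C)$. An event is part of an AC-m cause if and only if it starts a path that is critical in some $S$ with $\partial S=\varnothing$.*

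The first statement is essentially known [1, 5]. The second makes AC-m directly comparable with the other definitions. In Example 1, the AC-m causes are $\{e\}$ and $\{r\}$.

### 5.4 Standard FTs

With only AND- and OR-gates, the scenario can be eliminated from the criteria. For a path $\pi=(v_0,\dots,v_n=r)$, define, as in [5],
$$D_\pi=\bigcup_{i\ge1:\ v_i\text{ is an OR-gate}}\mathit{Inp}(v_i)\setminus\{v_{i-1}\}.$$

**Corollary 1.** *In a standard FT:*

1. *A set $C\subseteq P$ is effective if and only if some path $\pi$ from $C$ to $r$ satisfies $r\in F(C\setminus D_\pi,D_\pi)$.*
2. *An event $v$ is part of an AC-m cause if and only if some path $\pi$ from $v$ to $r$ satisfies $r\in F(\varnothing,D_\pi)$.*
3. *The set $\{v\}$ is an AC-o cause if and only if there is a path $v=v_0,\dots,v_n=r$ in $P$ such that no AND-gate and OR-gate among $v_1,\dots,v_n$ share an input.*

*The path in item 2 can be chosen to satisfy the conditions of item 3 as well.*

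Item 3 recovers [5, Thm. 5]. The criterion for AC-u in [5, Thm. 6] asks for a singleton with a path satisfying items 2 and 3. It therefore characterises the *parts of AC-m causes*. For BEs this agrees with AC-u, by item 1, but it misses both causes in Example 2. The singleton proof in [5] replaces the gates in a cause by BEs, and this can change which proper subsets are weak causes.

## 6 Computational complexity

**Problem 1.** Given an FT and a context, decide under AC-u:

- **Singleton:** Is a given set $\{v\}$ a cause?
- **Cause:** Is a given set $C$ a cause?
- **Part:** Is a given event $v$ part of a cause?

The class $\mathrm D^p_\ell$ consists of the intersections of a language in $\Sigma^p_\ell$ with one in $\Pi^p_\ell$. We write $\mathrm D^p=\mathrm D^p_1$.

**Theorem 4.** *Let $\Gamma$ consist of the AND- and OR-gates and a finite, possibly empty, set of further Boolean functions. For FTs over $\Gamma$, the three problems are complete for the following classes.*

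| Gate set | Singleton | Cause | Part |
|---|---|---|---|
| All gates in $\Gamma$ are monotone | NP | $\mathrm D^p$ | $\Sigma_2^p$ |
| Some gate in $\Gamma$ is not monotone | $\Sigma_2^p$ | $\mathrm D_2^p$ | $\Sigma_3^p$ |

*Cause is hard already for $|C|=2$. The first row also holds for voting FTs.*

Hence the NP-completeness of AC-u stated in [5, Thm. 10] holds for singletons, but fails for pairs unless $\mathrm{NP}=\mathrm{coNP}$.

All six lower bounds come from one construction. A *forbidden pair* [5] consists of an AND-gate and an OR-gate that share an input and are joined by a directed path.

**Theorem 5.** *Let $\psi(y_1,\dots,y_m,z_1,\dots,z_p)$ be a propositional formula, and let $1\le n\le m$. For $\alpha\in\{0,1\}^m$, put $I(\alpha)=\{i\le n\mid\alpha_i=1\}$. Let*
$$\mathcal M=\{I(\alpha)\mid \psi(\alpha,\beta)=1\text{ for all }\beta\in\{0,1\}^p\},$$
*and suppose that $\varnothing\notin\mathcal M$. In polynomial time one can construct an FT, a context and failed events $c_1,\dots,c_n$ such that the AC-u causes meeting $\{c_1,\dots,c_n\}$ are exactly the sets*
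$$C_I=\{c_i\mid i\in I\},\qquad I\text{ minimal in }\mathcal M.$$
*If $p=0$, the FT is standard and has no forbidden pairs. If $p>0$, it uses AND, OR and any one prescribed non-monotone gate type.*

Every antichain of nonempty subsets of $\{1,\dots,n\}$ can therefore be realised in a standard FT.

*Example 3.* For even $n$, the formula $\bigwedge_{i\le n/2}(y_{2i-1}\vee y_{2i})$ gives a standard FT of polynomial size with at least $2^{n/2}$ causes of size $n/2$.

## 7 Algorithms

The algorithm for AC-o in [5] is exponential only in the number of forbidden pairs. By Theorem 5, the first row of Theorem 4 holds even when there are none. Unless $\mathrm P=\mathrm{NP}$, an algorithm for AC-u needs a different parameter.

**Definition 5.** A failed event is *contested* if it has at least two failed outputs, not all of which are AND-gates. Let $Q$ be the set of contested events, and let $k=|Q|$.

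Algorithm 1 tries every choice of contested events to omit from the scenario. For each choice, the remaining problem is graph reachability.

> **Algorithm 1: Testing effectiveness**
>
> **Data:** A voting FT, a context and a set $C\subseteq P$.
>
> **Result:** Whether $C$ is effective.
>
> 1. For each $N\subseteq Q$:
>    - Compute $U=F(C\setminus N,N)$.
>    - Call an edge $(s,t)$ *open* if $s,t\in U$, $f_t(U)=1$ and $|(\mathit{Inp}(t)\cap U\cap Q)\cup\{s\}|\le\tau_t$.
>    - If $r$ is reachable from $C\cap U$ along zero or more open edges, return *true*.
> 2. Return *false*.

**Theorem 6.** *Algorithm 1 is correct and runs in time $O(2^k|E|)$. Consequently, for AC-u in voting FTs one can:*

1. *decide whether $C$ is a cause, and find a cause within $C$ if there is one, in time $O(2^k|C||E|)$;*
2. *find all singleton causes in time $O(2^k|V||E|)$;*
3. *find all causes containing a BE in time $O(2^k|E|)$.*

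For comparison, the path enumeration in [5, Thm. 12] takes time $O(2^{|V|}|V|^2|E|^2)$ and returns only singletons.

The strong exponential time hypothesis (SETH) [10] states that no $\delta>0$ allows $d$-SAT on $n$ variables to be solved in time $O((2-\delta)^n)$ for every fixed $d$.

**Theorem 7.** *Under SETH, there is no $0<\varepsilon<1$ for which Singleton can be solved in time $(2-\varepsilon)^k|V|^{O(1)}$. This holds even for a BE in a standard FT.*

## 8 Related work

Eiter and Lukasiewicz [6] proved that AC-o causes are singletons, as did Hopkins independently, and that recognising them in binary models is NP-complete. They later found tractable classes of causal graphs [7]. Halpern [8] showed that AC-u causes need not be singletons. He also proved that they are singletons when their variables cannot be affected by other endogenous variables. The last statement of Theorem 2 is a stronger form of this for coherent FTs.

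Aleksandrowicz et al. [2] proved that Singleton is $\Sigma_2^p$-complete and Cause is $\mathrm D_2^p$-complete in binary models with arbitrary effect formulas. Theorem 4 obtains these bounds for a single top event and each fixed non-monotone extension of AND/OR. Alechina et al. [1] showed that AC-m is tractable for monotone models and effects, and that recognising parts of AC-m causes is $\Sigma_2^p$-complete in general. Our reduction for Part uses complementary copies of variables, as theirs does. We are not aware of earlier completeness results for parts of AC-u causes. Woydt et al. [13] treat the enumeration of AC-m causes.

Critical paths are related to statically sensitizable paths in circuit analysis [4], and to Beckers' chains of necessary elements of sufficient sets [3]. The use of a chain of OR-gates to select a truth assignment comes from [5]. Shared events serve as a parameter for FT reliability in [12]. Grouping variables into blocks, as we do for Theorem 7, is a standard technique [11].

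## 9 Conclusions

Critical paths describe actual causality in every coherent FT. AC-o permits arbitrary unexplained failures, AC-u permits them only within the cause, and the criterion for parts of AC-m causes permits none. Under AC-u, this allows joint causes of arbitrary shape, and gives the complexities in Theorem 4.

Our algorithms recognise causes, extract them, and list all singleton causes. We have not determined how efficiently all joint causes can be listed when $k$ is small.

## A Proofs

### A.1 Scenarios and interventions

In Sections A.1–A.5 the FT is coherent. The sets $A,B$ are always disjoint. For a setting $w$ of $W$, we write $W_0$ and $W_1$ for the events it sets to 0 and to 1.

**Lemma 1.** *The set $F(A,B)$ is the largest $S$ with $S\cap B=\varnothing$ and $\partial S\subseteq A$. It grows with $A$ and shrinks as $B$ grows. If $A\subseteq P$, then $F(A,B)\subseteq P$.*

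*Proof.* The set $F(A,B)$ has both properties. Let $S$ be any set with these properties. We show that each $v\in S$ lies in $F(A,B)$, by induction in topological order. This is clear for $v\in A$. Otherwise $v\notin A\cup B$ and $f_v(S)=1$. The inputs of $v$ in $S$ lie in $F(A,B)$ by induction, so monotonicity gives $v\in F(A,B)$.

The second statement follows from the first. For $A\subseteq P$, setting $A$ to 1 changes nothing, so $F(A,B)\subseteq F(A,\varnothing)=P$. ∎

**Lemma 2.** *Suppose that $r\in F(A,B)$ and $r\notin F(A\setminus C,B\cup C)$. Then there is an $S\subseteq F(A,B)$ such that:*

1. *$\partial S\subseteq A$ and $S\cap C\ne\varnothing$;*
2. *every element of $S$ starts a path critical in $S$ whose later vertices avoid $A$.*

*Proof.* Choose a minimal $S\subseteq F(A,B)$ with $r\in S$ and $\partial S\subseteq A$. If $S$ missed $C$, Lemma 1 would give $r\in S\subseteq F(A\setminus C,B\cup C)$, a contradiction.

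Let $s\in S\setminus\{r\}$. By minimality, there is a $t\in\partial(S\setminus\{s\})$ outside $A$. Thus $f_t(S\setminus\{s\})=0$. Also $f_t(S)=1$, since $t\in S\setminus A$. In particular, $(s,t)$ is an edge. Repeat this step from $t$. As the graph is finite and acyclic, the resulting path ends at $r$. ∎

**Lemma 3.** *Let $\pi=(v_0,\dots,v_n)$ be critical in $S$. If $A$ avoids $\pi$ and $B\supseteq(V\setminus S)\cup\{v_0\}$, then $r\notin F(A,B)$.*

*Proof.* Put $U=F(A,B)$, so that $U\subseteq S$ and $v_0\notin U$. If $v_{i-1}\notin U$, then $f_{v_i}(U)\le f_{v_i}(S\setminus\{v_{i-1}\})=0$. Since $v_i\notin A$, it follows that $v_i\notin U$. The claim follows by induction. ∎

### A.2 Proof of Theorem 1

Let $\pi\subseteq P$ start at $v$ and be critical in $S$. Take $Z=\pi$, and let $w$ set $S\setminus\pi$ to 1 and $V\setminus S$ to 0. Lemma 3 gives $(a)$ for $v\leftarrow0$. If $v\in Z'\subseteq\pi$, then $\partial S\subseteq(S\setminus\pi)\cup Z'$. Lemma 1 gives
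$$r\in S\subseteq F\big((S\setminus\pi)\cup Z',\,V\setminus S\big).$$
Since $Z'\subseteq P$, this is $(b^o)$. Hence $\{v\}$ is a cause.

Conversely, let $C$ be a cause with witness $Z,W,w,x'$. Put
$$A=W_1\cup(C\cap P),\qquad B=W_0\cup(Z\setminus P).$$
Condition $(b^o)$ with $Z'=C\cup(Z\setminus P)$ gives $r\in F(A,B)$. Condition $(a)$ and Lemma 1 give $r\notin F(A\setminus C,B\cup C)$.

Lemma 2 now supplies a critical path from some $v\in C\setminus B\subseteq P$. Its later vertices avoid $A\cup B$, so they lie in $Z\cap P$. By the first paragraph, $\{v\}$ is a cause. Minimality gives $C=\{v\}$. ∎

### A.3 Proof of Theorem 2

*If $C$ is a weak cause, then $C\cap P$ is effective.* Take a witness, and put $A=C\cap P$ and $B=W_0\cup(C\setminus P)$. Condition $(b^u)$ with $Z'=C$ and $W'=W_0$ gives $r\in F(A,B)$. Condition $(a)$ and Lemma 1 give
$$r\notin F(\varnothing,W_0\cup C)=F(A\setminus C,B\cup C).$$
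The set $S$ from Lemma 2 meets $C$ and avoids $B$, so it meets $C\cap P$. It therefore shows that $C\cap P$ is effective.

*If $C$ is effective through $S$, then $C\cap S$ is both effective and a weak cause.* The same scenario and path show effectiveness. By Lemma 1, $S\subseteq F(C,\varnothing)\subseteq P$. Take $Z=S$, and set $W=V\setminus S$ to 0. Lemma 3 gives $(a)$ when $C\cap S$ is set to 0. For $C\cap S\subseteq Z'\subseteq S$ and $W'\subseteq W$, Lemma 1 gives $r\in S\subseteq F(Z',W')$. This is $(b^u)$.

So every weak cause contains an effective set, and every effective set contains a weak cause. The two families therefore have the same minimal members.

Finally, let $C$ be a cause with $|C|\ge2$, and take $S$ as in the first paragraph. Every element of $S$ starts a critical path. If $\partial S$ were empty, any element of $C\cap S$ would form an effective singleton, contradicting minimality. Hence $\partial S$ is nonempty and effective, which forces $C=\partial S$. A failed BE is never unexplained, so $C$ contains no BE. ∎

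### A.4 Proof of Theorem 3

If $r\notin F(\varnothing,C)$, then $C$ is a weak cause with $W=\varnothing$. Conversely, let $C$ be a weak cause, and let $B$ be the set of events that the intervention in $(a)$ sets to 0. Then $B\subseteq C\cup(V\setminus P)$, and $r\notin F(\varnothing,B)$ by Lemma 1. The set $F(\varnothing,C)\subseteq P\setminus C$ avoids $B$ and has no unexplained events. It is thus contained in $F(\varnothing,B)$, and omits $r$. This proves the first statement.

If $v$ belongs to a cause $C$, then $r\in F(\varnothing,C\setminus\{v\})$ and $r\notin F(\varnothing,C)$. Lemma 2, applied to the set $\{v\}$, gives the required scenario and path.

Conversely, let $v$ start a path critical in $S$, where $\partial S=\varnothing$. Put $B=V\setminus S$. By Lemma 1, $r\in F(\varnothing,B)$, so $B$ contains no cause. By Lemma 3, $B\cup\{v\}$ contains a cause. That cause must contain $v$. ∎

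### A.5 Proof of Corollary 1

If $\pi$ is critical in $S$, then $S\cap D_\pi=\varnothing$. Lemma 1 and Theorem 3 then give the forward implications in items 1 and 2.

For the converse in item 1, put $S=F(C\setminus D_\pi,D_\pi)$, and follow $\pi$ backwards from $r$. If $i\geq1$ and $v_i\in S\setminus C$, then $f_{v_i}(S)=1$. For either gate type, this implies $v_{i-1}\in S$ and $f_{v_i}(S\setminus\{v_{i-1}\})=0$. Stopping at the first vertex in $C$ gives a critical path from $C$, and $\partial S\subseteq C$. For item 2, use $S=F(\varnothing,D_\pi)$ and continue to $v_0$.

A *chord* of a path is an edge $(v_i,v_j)$ with $j>i+1$. On a critical path, the head of a chord has two inputs in $S$, so it is an AND-gate. Taking the shortcut therefore preserves criticality, and we may assume that there are no chords.

A common input of an AND-gate and an OR-gate among $v_1,\dots,v_n$ then lies off the path. The AND-gate requires it to be in $S$, while the OR-gate requires it to be outside $S$. So no such input exists. With Theorem 1, this proves the forward implication in item 3. It also proves the final assertion, because $\partial S=\varnothing$ implies $S\subseteq P$.

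Conversely, take a path as in item 3 and shortcut all chords. The result is critical in the set consisting of its vertices and the inputs of its AND-gates after $v_0$. Theorem 1 applies. ∎

### A.6 Proof of Theorem 5

**Negation gadgets.** These are needed only when $p>0$. Let $h$ be the prescribed non-monotone gate. Fix an input vector on which $h=1$, and a coordinate whose change from 0 to 1 makes $h=0$.

For each $j\le p$, the gadget $G_j$ has one new BE per coordinate, with context values given by this vector. Call the BE at the chosen coordinate $z_j$. Add a gate $\bar z_j$ that applies $h$ to these BEs. For every other operational BE of $G_j$, add another $h$-gate in which that BE and $z_j$ exchange places.

All gates of $G_j$ are failed. Setting any one operational BE of $G_j$ to 1 turns off at least one of them. Put $G=\bigcup_jG_j$, and note that no edge enters a gadget from outside it.

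**The remaining events.** Add failed BEs $a$ and $y_j,\bar y_j$ for $j\le m$, and the gates
$$
\begin{aligned}
&b=\mathrm{OR}(a),\\
&c_i=\mathrm{OR}(a),\qquad d_i=\mathrm{OR}(c_i,a,\bar y_i) &&(i\le n),\\
&o_0=\mathrm{AND}(d_1,\dots,d_n),\\
&t_j=\mathrm{OR}(o_{j-1},\bar y_j),\qquad \bar t_j=\mathrm{OR}(o_{j-1},y_j),\qquad o_j=\mathrm{OR}(t_j,\bar t_j) &&(1\le j\le m),\\
&\hat z_j=\mathrm{OR}(z_j,a) &&(j\le p),\\
&q=\mathrm{OR}(o_m,\bar z_1,\dots,\bar z_p).
\end{aligned}
$$
Write $\psi$ in negation normal form without constants, and add its formula tree, with top gate $H$. Each occurrence of a literal is a separate one-input OR-gate. For the literals $y_j,\neg y_j,z_j,\neg z_j$, it reads $y_j,\bar y_j,\hat z_j,\bar z_j$, respectively. Add $s=\mathrm{AND}(q,H)$.

Let $K$ consist of all failed events introduced so far, except $a,b,s,c_1,\dots,c_n$. Complete the FT by adding
$$g'=\mathrm{AND}(g,b)\quad(g\in K),\qquad r=\mathrm{OR}\big(s,\,(g')_{g\in K}\big).$$
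The construction takes polynomial time. Its unique sink is $r$, and every gate is failed.

**Step 1: Every event other than the $c_i$ is a singleton cause.** Fix $g\in K$. Let $W$ consist of all inputs of $r$ except $g'$, and set them to 0. These events have no output other than $r$. Every intervention in $(b^u)$ therefore leaves $g'=1$ and $r=1$.

Condition $(a)$ holds on setting any one of $g,g',a,b,r$ to 0. It also holds on setting an operational BE to 1, if $g$ is chosen as a gadget gate that this turns off. For the remaining event $s$, use the same argument with $W=\{g'\mid g\in K\}$.

**Step 2: If $I\in\mathcal M$, then $C_I$ is a weak cause.** Choose $\alpha$ with $I=I(\alpha)$ and $\psi(\alpha,\beta)=1$ for all $\beta$. Let $W\leftarrow w$ consist of these interventions:

- Set $a$ to 0, and every $z_j$ to 1.
- If $\alpha_j=1$, set $\bar y_j$ and $\bar t_j$ to 0.
- If $\alpha_j=0$, set $y_j$ and $t_j$ to 0.

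For $(a)$, also set $C_I$ to 0. Since $I\neq\varnothing$, some $d_i$ becomes 0. Hence $o_0,\dots,o_m$ are all 0. Every $\bar z_j$ is 0, so $q=s=0$. Since $b=0$, all $g'$ are 0, and so is $r$.

For $(b^u)$, take any $W'\subseteq W$ and $C_I\subseteq Z'\subseteq V\setminus W$. All gates are failed, so a gate outside $W$ has value 1 whenever its function evaluates to 1, whether or not it lies in $Z'$. Every $d_i$ is 1: through $c_i$ if $i\in I$, and through $\bar y_i$ otherwise. Thus $o_0=1$. For each $j$, one of $t_j,\bar t_j$ lies outside $W$, so $o_m=q=1$.

Define $\beta_j=1$ exactly when $z_j\in W'$. If $\beta_j=1$, then $\hat z_j=1$. If $\beta_j=0$, all BEs of $G_j$ have their actual values, so $\bar z_j=1$. The BEs of the literals true under $\alpha$ lie outside $W$ and also equal 1. Since $\psi(\alpha,\beta)=1$, we obtain $H=s=r=1$.

**Step 3: If $C_I$ is a weak cause, then $I$ contains a member of $\mathcal M$.** Take a witness, and let $B=W_0\setminus G$. For $x\in\{0,1\}$, let $U^x$ be the set of events with value 1 under
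$$[\,C_I\leftarrow x,\ B\leftarrow0,\ W\cap G\leftarrow w\,].$$
Condition $(b^u)$ gives $r\in U^1$. These two interventions and the one in $(a)$ produce the same values on $G$. All gates outside $G$ are monotone, so $U^0\subseteq U^1$, and $(a)$ gives $r\notin U^0$.

An event of $U^1\setminus U^0$ outside $C_I$ is not intervened on, and has an input in $U^1\setminus U^0$. Hence there is a path $\pi\subseteq U^1\setminus U^0$ from some $c_i\in C_I$ to $r$. Its later vertices obey their equations, so:

$(*)$ No input of an OR-gate after the first vertex of $\pi$ belongs to $U^0$.

The second vertex is $d_i$, the only output of $c_i$. By $(*)$, $a\notin U^0$, and hence $a\in B$. Thus neither $b$ nor any $g'$ belongs to $U^1$. The path must therefore pass through $o_0$, through one of $t_j,\bar t_j$ for each $j$, and through $q,s,r$.

Put $\alpha_j=1$ if $\pi$ uses $t_j$, and $\alpha_j=0$ otherwise. By $(*)$, the BE of every literal false under $\alpha$ lies in $B$. Since $o_0\in U^1$, all $d_j$ lie in $U^1$. If $j\le n$ and $\alpha_j=1$, then $a,\bar y_j\in B$, so $c_j\in U^1$. As $a\in B$, this requires $j\in I$. We have shown that $I(\alpha)\subseteq I$.

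Applying $(*)$ to $q$ shows that, for each $j$, the intervention $W\cap G_j\leftarrow w$ makes $\bar z_j=0$. Given any $\beta\in\{0,1\}^p$, apply $(b^u)$ with
$$Z'=C_I,\qquad W'=B\cup\bigcup_{j:\,\beta_j=1}(W\cap G_j).$$
If $\beta_j=1$, then $\bar z_j=0$. If $\beta_j=0$, then $z_j=a=0$, so $\hat z_j=0$. Thus every literal false under $(\alpha,\beta)$ is represented by an event with value 0.

This intervention sets no event outside $G\cup C_I$ to 1. In particular, all $g'$ are 0. Since $r=1$, we must have $s=H=1$. Interventions inside the formula tree can only lower $H$, so $\psi(\alpha,\beta)=1$. As $\beta$ was arbitrary, $I(\alpha)\in\mathcal M$.

**Step 4: Conclusion.** By Step 1 and minimality, a cause meeting $\{c_1,\dots,c_n\}$ has the form $C_I$. By Steps 2 and 3, $C_I$ is a minimal weak cause exactly when $I$ is minimal in $\mathcal M$.

It remains to exclude forbidden pairs when $p=0$. The inputs of $o_0$, of $s$ and of the AND-gates in the formula tree have only AND-gates as outputs. The same holds for $b$. A forbidden pair would therefore consist of some $g'$ and an OR-gate $t$ with input $g\in K$. Such a $t$ is neither $r$ nor $b$.

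There is no path from $g'$ to $t$, because the only output of $g'$ is $r$. A path from $t$ to $g'$ would pass through $g$ or $b$. The first would create a cycle. The second is impossible because the only input of $b$ is a BE. ∎

### A.7 Proof of Theorem 4

**Upper bounds.** For monotone gates that can be evaluated in polynomial time, effectiveness is in NP: guess the scenario and the path. By Theorem 2, $C$ is a cause exactly when it is effective and no set $C\setminus\{c\}$ with $c\in C$ is. This puts Singleton in NP and Cause in $\mathrm D^p$.

For general gates, being a weak cause is in $\Sigma_2^p$ by Definition 2. So is having a proper subset that is a weak cause. As in [2], this puts Singleton in $\Sigma_2^p$ and Cause in $\mathrm D_2^p$.

In both cases, the bound for Part follows by guessing a set containing $v$ and testing it with two oracle calls.

**Lower bounds.** Put $\ell=1$ for the first row and $\ell=2$ for the second. An *$\ell$-formula* has the form $\exists y\,\psi$ if $\ell=1$, and $\exists y\,\forall z\,\psi$ if $\ell=2$. It may have free variables. Truth of a closed $\ell$-formula is $\Sigma_\ell^p$-complete, and truth of $\exists\xi\,\neg\Lambda(\xi)$ for an $\ell$-formula $\Lambda$ is $\Sigma^p_{\ell+1}$-complete [14].

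After renaming bound variables, conjunctions and disjunctions of $\ell$-formulas can again be written as $\ell$-formulas. Let $\Theta$ be an $\ell$-formula that is false when all its free variables are 0. Apply Theorem 5, taking these free variables as $y_1,\dots,y_n$. This gives an FT over $\Gamma$ for which $\mathcal M$ is the family of satisfying assignments of $\Theta$, viewed as sets. For $\ell=1$ the FT is standard, and hence also a voting FT.

*Singleton.* For closed $\Lambda$, take $\Theta=x_1\wedge\Lambda$. Then $\{c_1\}$ is a cause exactly when $\Lambda$ is true.

*Cause.* For closed $\Lambda,\Lambda'$, take
$$\Theta=x_1\wedge\Lambda\wedge(x_2\vee\Lambda').$$
Then $\{c_1,c_2\}$ is a cause exactly when $\Lambda$ is true and $\Lambda'$ is false. This proves $\mathrm D^p_\ell$-hardness.

*Part.* Given $\Lambda(\xi_1,\dots,\xi_d)$ with $d\ge1$, take
$$\Theta(x,\xi,\xi')=(x\vee\Lambda(\xi))\wedge\bigwedge_{i\le d}(\xi_i\ne\xi_i').$$
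Satisfying assignments with different values of $\xi$ are incomparable. For a fixed $\xi$, the satisfying assignment with $x=1$ is minimal exactly when $\Lambda(\xi)$ is false. Hence the event corresponding to $x$ is part of a cause exactly when $\exists\xi\,\neg\Lambda(\xi)$. ∎

### A.8 Proof of Theorem 6

Suppose that $C$ is effective through $S$ and $\pi$. Take $N=Q\setminus S$. Lemma 1 gives $S\subseteq U$, so $U\cap Q=S\cap Q$. For an edge $(s,t)$ of $\pi$, the gate $t$ has exactly $\tau_t$ inputs in $S$. These include $s$ and all of $\mathit{Inp}(t)\cap U\cap Q$. Every edge of $\pi$ is therefore open, and the algorithm returns *true*.

Conversely, suppose that the algorithm finds an open path $\pi=(v_0,\dots,v_n)$. By Lemma 1, $U\subseteq P$ and $\partial U\subseteq C$. For each $i\ge1$, openness lets us choose
$$R_i\subseteq(\mathit{Inp}(v_i)\cap U)\setminus(Q\cup\{v_{i-1}\})
\quad\text{with}\quad |R_i|=|\mathit{Inp}(v_i)\cap U|-\tau_{v_i}.$$
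If $R_i\ne\varnothing$, then $v_i$ is not an AND-gate. The elements of $R_i$ are failed and not contested, so $v_i$ is their only failed output. In particular, they lie off $\pi$ and are inputs of no other event of $U$.

Put $S=U\setminus\bigcup_iR_i$. Each $v_i$ with $i\ge1$ has exactly $\tau_{v_i}$ inputs in $S$. Every other event of $S$ keeps all the inputs it had in $U$. Thus $\pi$ is critical in $S$, and $\partial S\subseteq\partial U\subseteq C$. So $C$ is effective.

Each iteration consists of one evaluation of the FT, one count per gate and one graph search. This takes time $O(|E|)$.

For item 1, recall that all causes lie in $P$. Test $C\cap P$. If it is effective, try deleting its elements one at a time, keeping each deletion that preserves effectiveness. By upward closure, the result is a minimal effective set. It equals $C$ exactly when $C$ is a cause.

For item 2, test each failed singleton. For item 3, Theorem 2 shows that only singletons need to be considered. For a failed BE $v$, we have $F(\{v\}\setminus N,N)=F(\varnothing,N)$. One backward search from $r$ for each $N$ therefore handles all BEs at once. ∎

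### A.9 Proof of Theorem 7

Fix a block size $\lambda\ge1$. Let $\mu$ be minimal with $\binom{\mu}{\lfloor\mu/2\rfloor}\ge2^\lambda$, so that $\mu/\lambda\to1$ as $\lambda\to\infty$. Given a CNF formula with $n$ variables and nonempty clauses, divide its variables into $m=\lceil n/\lambda\rceil$ blocks of size at most $\lambda$.

For block $j$, introduce a set $Y_j$ of $\mu$ BEs. Give each assignment $\alpha$ of the block its own subset $Y_{j,\alpha}\subseteq Y_j$ of size $\lfloor\mu/2\rfloor$. Represent each clause by an OR-gate. For every pair $(j,\alpha)$ that satisfies the clause, this gate has as an input a private copy of $\mathrm{AND}(Y_{j,\alpha})$.

Add a BE $v$, and let $o_0$ be the AND of $v$ and all clause gates. For $1\le j\le m$, add
$$t_{j,\alpha}=\mathrm{OR}\big(\{o_{j-1}\}\cup(Y_j\setminus Y_{j,\alpha})\big),\qquad o_j=\mathrm{OR}\big((t_{j,\alpha})_\alpha\big).$$
Take $r=o_m$, discard unused BEs, and let all BEs be failed. For fixed $\lambda$, the FT has polynomial size. Only the elements of the $Y_j$ and the gates $o_0,\dots,o_{m-1}$ can have several outputs. Hence $k\le(\mu+1)m$.

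A path $\pi$ from $v$ to $r$ corresponds to a choice of one assignment $\alpha_j$ per block. The set $D_\pi$ consists of the sets $Y_j\setminus Y_{j,\alpha_j}$ and the gates $t_{j,\alpha}$ with $\alpha\ne\alpha_j$. After setting $D_\pi$ to 0, a copy of $\mathrm{AND}(Y_{j,\alpha})$ equals 1 exactly when $Y_{j,\alpha}\subseteq Y_{j,\alpha_j}$, that is, when $\alpha=\alpha_j$. Moreover, $r$ has the same value as $o_0$.

Thus $r\in F(\{v\},D_\pi)$ exactly when the chosen assignment satisfies every clause. By Corollary 1 and Theorem 2, $\{v\}$ is a cause exactly when the formula is satisfiable.

An algorithm with running time $(2-\varepsilon)^k|V|^{O(1)}$ would therefore decide satisfiability in time $\big((2-\varepsilon)^{(\mu+1)/\lambda}\big)^n$, up to a polynomial factor. For a sufficiently large fixed $\lambda$, the base is less than 2, and it does not depend on the clause width. This contradicts SETH. ∎
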